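\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,cite}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\rF}{r^{(F)}}
\newcommand{\rM}{r^{(M)}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{An Almost Linear Converse on the Communication Rate of Private Storage With Server Exclusion and Arbitrary Subexponential Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private distributed storage over a public channel when the secret keys are distributed before the user knows which servers to trust. Once the keys are in place, the user may exclude up to $w$ of the $L$ servers. Any $t$ remaining servers must recover the file, and the excluded servers together with any $z<t$ others must learn at most a fixed fraction $\alpha<1$ of it. Let $u=w/(t-z)$, and let the key rate $\kappa$ be the ratio of the key length to the file length. We prove that, for large $u$, the ratio of the public communication to the file length is at least $u\,2^{-O(\sqrt{\log u\,\log\log(ut\kappa)})}$. The bound holds for every file length, every joint distribution of the keys, and every encoder. For long files, a ratio of at most $1+u$ is achievable with keys of minimum length. Hence, the optimal ratio is $u^{1-o(1)}$ whenever $\kappa$ is at least this minimum and is subexponential, in the sense that $t\kappa\le 2^{u^{o(1)}}$. The case $t=1$, $w=L-1$ is unconditionally secure broadcast encryption with full collusion. There, for fixed $\delta\in(0,1)$, a broadcast rate of $L^{1-\delta}$ requires $\log\kappa\ge L^{\delta^2/12-o(1)}$, whereas $\log\kappa=O(L^{\delta})$ suffices. The exact subpolynomial factor in the optimal ratio is left open.
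\end{abstract}

\begin{IEEEkeywords}
Distributed storage, correlated keys, colluding servers, broadcast encryption, communication--key trade-off.
\end{IEEEkeywords}

\section{Introduction}
Secret sharing \cite{shamir,blakley} spreads a file over $L$ servers so that any $t$ of them can rebuild it while small coalitions learn little. It takes for granted a secure link to every server. Chou \cite{chou} and Keshvari and Chou \cite{kc} replaced these links with a public channel and one independent secret key per server, and determined the resources that storage then consumes. In their results, the public communication grows linearly with the number of servers.

It is natural to ask whether better keys avoid this growth. They do if the servers that will hold the file are known when the keys are distributed: one hands out shares of a pad in advance, and later publishes the padded file. However, such keys commit the user to these servers. Independent keys do not, since the user can drop a compromised server at any time by sending it nothing. The question is therefore how little communication is possible with keys that preserve this freedom.

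In this paper, the keys have an arbitrary joint distribution, and the user may exclude up to $w$ servers after the keys have been distributed. We require that $(i)$ any $t$ remaining servers recover the file, and $(ii)$ the excluded servers, joined by any $z$ others, learn at most a fixed fraction $\alpha<1$ of it. We measure the key length and the public communication per bit of the file, and call these ratios the key rate $\kappa$ and the communication rate. Let $u\triangleq w/(t-z)$. Our main result is that, as $u\to\infty$, the communication rate is at least
\[
u\,2^{-O\left(\sqrt{\log u\,\log\log(ut\kappa)}\right)}.
\]
No structure is assumed on the keys or on the encoder, and the file length is arbitrary, so that the bound survives coding over long blocks. A simple scheme with keys of minimum length has rate at most $1+u$ for long files. Consequently, keys with $t\kappa\le 2^{u^{o(1)}}$ cannot improve on this scheme by any fixed power of $u$. Some restriction on $\kappa$ is necessary: with separate keys for every possible excluded set, the communication rate is one. We also extend the result to several simultaneous privacy constraints.

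\subsection{Comparison With Previous Work \cite{kc,chou}}
Keshvari and Chou \cite{kc} show that storing a file of maximum length takes a communication rate of $L\rho$, where $\rho\triangleq\max\left(\frac{1-\alpha}{t-z},\frac1t\right)$. The case $\alpha=0$ is treated in \cite{chou}. Their converse assumes that the keys are independent, that the message for a server depends on no other key, and that a server reads only its own message. We remove these three assumptions and ask only that the keys allow exclusion. Their scheme, run on the servers that are not excluded, meets our requirements. For $w=L-t$, $t\le L/2$, and $L/(t-z)\to\infty$, our converse shows that its communication rate is optimal up to a subpolynomial factor among all strategies with subexponential key rates.

The proof is of a different nature. In \cite{kc}, independence of the keys lets one add up the contributions of the servers to a single transmission. This fails for correlated keys, because any one excluded set can be served at rate one. A converse must show that the keys cannot serve \emph{many} excluded sets cheaply. We do so by exhibiting exponentially many transmissions that together carry an exponential amount of information about one key.

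The difficulty is that these transmissions may be strongly dependent, and that the information shared by general random variables cannot be isolated as a random variable \cite{gk}. We draw the transmissions from a random ensemble in which some servers are frequent recipients and the others are rare. Turning one rare server into a frequent one adds transmissions that are nearly independent given the rest. The reason is that the new information in a transmission can decrease only by a bounded amount in total as its recipients are made frequent one at a time. Hence, doubling the ensemble almost doubles its information about the key of a frequent server. This argument needs the sets of recipients to be small compared with the population. A rescaling step reduces the problem to that case, and is the source of the subpolynomial loss.

\subsection{Comparison With Other Related Work}
For $t=1$, $z=0$, and $w=L-1$, our model is one-time broadcast encryption \cite{berkovits,fn} with unconditional security against all the excluded receivers. Blundo and Cresti \cite{bc} proved tight bounds on the keys when the receivers must derive a common key without extra communication, which corresponds to rate one. Constructions that trade key length against broadcast length appear in \cite{bfs,gmp,ws}. Lower bounds along this trade-off were obtained by Luby and Staddon \cite{ls} and in \cite{nnl,kr,ak}. They concern schemes in which each receiver holds a subset of a pool of keys that the encoder uses in a prescribed way, and they do not apply to general key distributions.

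Sun \cite{sun} studied the Shannon-theoretic trade-off when the excluded receivers do not collude. He determined the key rate at communication rate one, as well as the entire trade-off for two recipients, and noted that the optimality of the known constructions is largely unknown for lack of converses. We know of no published converse for arbitrary keys and encoders that forces the communication rate to grow with $L$ when the key rate may be an arbitrary polynomial in $L$.

Three techniques in our proof come from elsewhere. Conditionally independent copies of random variables were used by Zhang and Yeung \cite{zy} to derive information inequalities. Conditioning on a random number of randomly chosen variables is the pinning technique of \cite{montanari,rt}. Comparing two random structures that differ at a single vertex is in the spirit of the cavity method \cite{ass}. Our achievability scheme is not a new idea: it combines the revocation method of Naor and Pinkas \cite{np} with ramp secret sharing \cite{bm,yamamoto}, and serves to show that the converse has the right exponent.

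\subsection{Paper Organization}
The model is defined in Section~\ref{sec2}, and the results are stated in Section~\ref{sec3}. Section~\ref{sec4} treats multilevel privacy, and Section~\ref{sec5} concludes. The converse is proved in the appendices.

\section{Problem Statement}\label{sec2}
Notation: $\ii{a}{b}$ is the set of integers between $a$ and $b$. Logarithms are in base two. Keys, files, and messages have finite alphabets. For an indexed family $(K_l)$ and a set of indices $\mathcal A$, we write $K_{\mathcal A}\triangleq(K_l)_{l\in\mathcal A}$.

There are one user and $L$ servers, indexed by $\mathcal L\triangleq\ii1L$. Fix $t\in\ii1L$, $z\in\ii0{t-1}$, $w\in\ii0{L-t}$, $\alpha\in[0,1)\cap\mathbb Q$, and $\epsilon\in[0,1-\alpha)$.

\begin{definition}\label{def1}
An $(n,\rF,\rM)$ storage strategy consists of
\begin{itemize}
\item Keys $K_{\mathcal L}$ with any joint distribution such that $H(K_l)\le n$ for all $l\in\mathcal L$. Server $l$ knows $K_l$, and the user knows $K_{\mathcal L}$;
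\item A file $F$, uniform over $\{0,1\}^{\rF}$ with $\rF\ge1$, and independent of $K_{\mathcal L}$;
\item For every $\mathcal E\subseteq\mathcal L$ with $|\mathcal E|\le w$, a possibly randomized encoder that maps $(F,K_{\mathcal L})$ to a message $M_{\mathcal E}$ with $H(M_{\mathcal E})\le\rM$;
\end{itemize}
and operates as follows:
\begin{enumerate}
\item After the keys have been distributed, the user chooses the set $\mathcal E$ of excluded servers. This set is public and is not counted in $\rM$.
\item The user broadcasts $M_{\mathcal E}$ over the public channel.
\item Each server $l\notin\mathcal E$ stores a function $S_l$ of $(\mathcal E,M_{\mathcal E},K_l)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def2}
A strategy is admissible if, for every $\mathcal E\subseteq\mathcal L$ with $|\mathcal E|\le w$,
\begin{align}
\max_{\mathcal A\subseteq\mathcal L\setminus\mathcal E:\,|\mathcal A|\ge t}H(F|S_{\mathcal A})&\le\epsilon\,\rF, &&\text{(Reliability)}\label{rel}\\
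\max_{\mathcal U\subseteq\mathcal L:\,|\mathcal U\setminus\mathcal E|\le z}I(F;M_{\mathcal E},K_{\mathcal U})&\le\alpha\,\rF, &&\text{(Privacy leakage)}\label{priv}\\
I(F;M_{\mathcal E},K_{\mathcal E})&=0. &&\text{(Security)}\label{sec}
\end{align}
\end{definition}

For $w=\epsilon=0$, these are the three constraints of \cite{kc}. By Fano's inequality, taking $\epsilon>0$ covers long files decoded with a small probability of error. A master secret from which the keys are derived is also covered, since the encoder can sample it from its conditional distribution given $K_{\mathcal L}$.

\begin{definition}\label{def3}
For $\kappa>0$, the optimal communication rate $R_*(\kappa)$ is the infimum of $\rM/\rF$ over all admissible strategies, of any file length, with $n\le\kappa\,\rF$.
\end{definition}

When $\epsilon=0$, admissibility requires
\begin{equation}\label{rho}
\frac{n}{\rF}\ge\rho\triangleq\max\left(\frac{1-\alpha}{t-z},\frac1t\right),
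\end{equation}
as in \cite{kc}. Indeed, for $\mathcal E=\emptyset$, $|\mathcal A|=t$, and $\mathcal U\subset\mathcal A$, \eqref{rel} gives $H(F|M_\emptyset,K_{\mathcal U})\le H(K_{\mathcal A\setminus\mathcal U})\le(t-|\mathcal U|)n$. It remains to apply \eqref{priv} with $|\mathcal U|=z$, and \eqref{sec} with $\mathcal U=\emptyset$.

\section{Main Results}\label{sec3}
Section~\ref{sec3a} contains the converse. Section~\ref{sec3b} shows that its exponent is optimal, by means of a scheme analyzed in Section~\ref{sec3c}.

\subsection{Impossibility Results}\label{sec3a}
Define
\[
\gamma\triangleq1-\alpha-\epsilon>0,\qquad
\sigma\triangleq\left\lfloor\frac{w}{3(t-z)}\right\rfloor .
\]

\begin{thm}[Converse on the public communication]\label{thm1}
Suppose that $\sigma\ge1$. Every $(n,\rF,\rM)$ strategy that satisfies \eqref{rel} and \eqref{priv} has
\[
\frac{\rM}{\rF}\ge\frac{\gamma\,\sigma}{11}\,2^{-\sqrt{12\log\sigma\log b}},
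\qquad\text{where }
b\triangleq192\left\lceil\log\frac{16\,\sigma\,t\,n}{\gamma\,\rF}\right\rceil .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The lengths $n$, $\rF$, and $\rM$ enter Theorem~\ref{thm1} only through their ratios, so that nothing is gained by storing longer files. The theorem does not use \eqref{sec} and places no limit on the storage of the servers. We have not optimized the constants, and the bound is informative only for large $\sigma$.

\begin{thm}[Converse on the key length]\label{thm2}
Suppose that $\sigma\ge2$ and $\delta\in(0,1)$. Every strategy that satisfies \eqref{rel}, \eqref{priv}, and $\rM/\rF\le\gamma\sigma^{1-\delta}/11$ has
\[
\frac{n}{\rF}\ge\frac{\gamma}{32\,\sigma\,t}\,2^{\sigma^{\delta^2/12}/192}.
\]
\end{thm}
\begin{proof}
Theorem~\ref{thm1} gives $\delta\log\sigma\le\sqrt{12\log\sigma\log b}$, that is, $b\ge\sigma^{\delta^2/12}$. On the other hand, $b\le192\log\left(32\sigma tn/(\gamma\rF)\right)$.
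\end{proof}

Thus, saving a fixed power of $\sigma$ in communication forces the key rate of $t$ servers to be exponential in a power of $\sigma$.

\subsection{Capacity Result}\label{sec3b}
\begin{thm}\label{thm3}
Let $n$ and $\rF$ be positive integers with $2^n\ge L+t$ and $n\ge\rho\,\rF$. There is an admissible $(n,\rF,wn+\rF)$ strategy with exact recovery, in which the encoder is deterministic and each server stores $n$ bits. Consequently, $R_*(\kappa)\le1+\rho w$ for all $\kappa\ge\rho$.
\end{thm}

Theorems~\ref{thm1} and~\ref{thm3} determine the exponent of the optimal communication rate.

\begin{thm}\label{thm4}
Fix $\alpha$ and $\epsilon$, and let $(L,t,z,w,\kappa)$ vary so that $u\triangleq w/(t-z)\to\infty$. If $\kappa\ge\rho$ and $t\kappa\le2^{u^{o(1)}}$, then
\[
R_*(\kappa)=u^{1-o(1)} .
\]
\end{thm}
\begin{proof}
Since $\rho\le1/(t-z)$, Theorem~\ref{thm3} gives $R_*(\kappa)\le1+u$. In Theorem~\ref{thm1}, we have $\sigma=\lfloor u/3\rfloor$ and $b\le192\log(32\sigma t\kappa/\gamma)\le u^{o(1)}$, so that $\sqrt{12\log\sigma\log b}=o(\log u)$.
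\end{proof}

For broadcast encryption, the two theorems also locate the key rate at which polynomial savings become possible.

\begin{cor}\label{cor1}
Let $t=1$, $z=0$, $w=L-1$, and $\alpha=\epsilon=0$. Fix $\delta\in(0,1)$, and let $\kappa_\delta$ be the infimum of $n/\rF$ over all admissible strategies with $\rM\le L^{1-\delta}\rF$. As $L\to\infty$,
\[
L^{\delta^2/12-o(1)}\le\log\kappa_\delta\le2L^{\delta}.
\]
\end{cor}
\begin{proof}
For every fixed $\delta'\in(0,\delta)$ and large $L$, we have $L^{1-\delta}\le\sigma^{1-\delta'}/11$, so that Theorem~\ref{thm2} gives the lower bound. The upper bound is the standard partition scheme. Split the servers into $\lfloor L^{1-\delta}\rfloor$ blocks of at most $2L^\delta+1$ servers, and give an independent pad of $\rF$ bits to the members of each subset of each block. For each block, the user publishes the file masked with the pad of the non-excluded members, if there are any. Each server holds at most $2^{2L^\delta}$ pads.
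\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}\label{sec3c}
\textit{Coding scheme:} Identify $\{0,1\}^n$ with the additive group of the field of order $2^n$, and fix distinct field elements $x_1,\dots,x_L,y_1,\dots,y_t$. Let $P$ be a uniformly random polynomial of degree less than $t+w$, and set $K_l\triangleq P(x_l)$. Since $L\ge t+w$, the user knows $P$. Given $\mathcal E$, define the polynomial of degree $w$
\[
\Pi(x)\triangleq(x-y_1)^{w-|\mathcal E|}\prod_{l\in\mathcal E}(x-x_l),
\]
and write $P=\Pi Q+T$ with $\deg Q<t$ and $\deg T<w$. The map $P\mapsto(Q,T)$ is a bijection, so that $Q$ and $T$ are independent and uniform. Let $V$ consist of the first $\rF\le tn$ bits of $(Q(y_1),\dots,Q(y_t))$. The user broadcasts
\[
M_{\mathcal E}\triangleq(T,F\oplus V).
\]
Let $\Delta$ be the polynomial of degree less than $t$ for which $(\Delta(y_1),\dots,\Delta(y_t))$ equals $F\oplus V$ followed by zeros. Server $l\notin\mathcal E$ computes $Q(x_l)=(K_l-T(x_l))/\Pi(x_l)$ and stores $S_l\triangleq Q(x_l)+\Delta(x_l)$.

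\textit{Resources needed:} The message has $wn+\rF$ bits, and each $S_l$ has $n$ bits. Taking $\rF$ large with $n=\rho\,\rF$ an integer gives the rate $1+\rho w$.

\textit{Analysis of reliability:} Any $t$ stored values determine $Q+\Delta$. The first $\rF$ bits of its values at $y_1,\dots,y_t$ are $V\oplus F\oplus V=F$.

\textit{Analysis of privacy leakage and security:} Let $j\triangleq|\mathcal U\setminus\mathcal E|<t$ and $Q_{\mathcal U}\triangleq(Q(x_l))_{l\in\mathcal U\setminus\mathcal E}$. We have
\begin{equation}\label{equiv}
H(F|M_{\mathcal E},K_{\mathcal U})
\stackrel{(a)}{\ge}H(V|T,F\oplus V,Q_{\mathcal U})
\stackrel{(b)}{=}H(V|Q_{\mathcal U})
\stackrel{(c)}{\ge}\min\left(\rF,(t-j)n\right),
\end{equation}
where
\begin{enumerate}[(a)]
\item holds because $K_l=T(x_l)$ for $l\in\mathcal E$, so that $K_{\mathcal U}$ is a function of $(T,Q_{\mathcal U})$, and because $F$ and $V$ determine each other given $F\oplus V$;
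\item holds because $(T,F\oplus V)$ is independent of $Q$;
\item holds because $Q(y_1),\dots,Q(y_{t-j})$ and $Q_{\mathcal U}$ are jointly uniform.
\end{enumerate}
For $j=0$, \eqref{equiv} gives \eqref{sec}. For $j\le z$, it gives \eqref{priv} because $(t-z)n\ge(1-\alpha)\rF$.

\section{Extension to a Multilevel Privacy Constraint}\label{sec4}
Following \cite{kc}, consider $D$ levels $(z_d,\alpha_d)\in\ii0{t-1}\times([0,1)\cap\mathbb Q)$, $d\in\ii1D$, and set $(z_0,\alpha_0)\triangleq(0,0)$. Take $\epsilon=0$, and replace \eqref{priv} and \eqref{sec} by
\begin{equation}\label{multi}
\forall d\in\ii0D,\quad\max_{\mathcal U\subseteq\mathcal L:\,|\mathcal U\setminus\mathcal E|\le z_d}I(F;M_{\mathcal E},K_{\mathcal U})\le\alpha_d\,\rF .
\end{equation}
Define $R_*(\kappa)$ as before. Let $\rho\triangleq\max_{d\in\ii0D}\frac{1-\alpha_d}{t-z_d}$, and let $d_*$ attain this maximum.

\begin{thm}\label{thm5}
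Suppose that $w\ge3(t-z_{d_*})$ and $\kappa\ge\rho$. Then
\[
\frac{\rho\,w}{66}\,2^{-\sqrt{12\log\sigma\log b}}\le R_*(\kappa)\le1+\rho\,w,
\]
where $\sigma\triangleq\left\lfloor\frac{w}{3(t-z_{d_*})}\right\rfloor$ and $b\triangleq192\left\lceil\log\frac{16\sigma t\kappa}{1-\alpha_{d_*}}\right\rceil$.
\end{thm}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm1} with $(z,\alpha)=(z_{d_*},\alpha_{d_*})$, and note that $(1-\alpha_{d_*})\sigma\ge\rho w/6$. For the upper bound, use the scheme of Section~\ref{sec3c} with $n=\rho\,\rF$. By \eqref{equiv}, it meets all the constraints in \eqref{multi}.
\end{proof}

\section{Concluding Remarks}\label{sec5}
We asked whether correlated keys can remove the linear communication cost of private storage while the user remains free to exclude servers. For a fixed leakage fraction $\alpha<1$ and subexponential key rates, they cannot save any fixed power of $w/(t-z)$, whatever the file length and the code. Our converse does not identify the exact saving. For broadcast encryption, the partition scheme saves a factor of order $\log\kappa$, whereas Theorem~\ref{thm1} leaves room for a factor $2^{O(\sqrt{\log L\log\log(L\kappa)})}$. We do not know which of the two is closer to the truth. A related open problem is to close the gap between the exponents $\delta^2/12$ and $\delta$ in Corollary~\ref{cor1}.

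\appendices
\section{Proof of Theorem~\ref{thm1}}\label{appA}
Consider a strategy that satisfies \eqref{rel} and \eqref{priv}. Set
\[
a_0\triangleq\gamma\,\rF,\qquad c\triangleq\rM,\qquad h\triangleq\left\lceil\log\frac{16\sigma tn}{a_0}\right\rceil,
\]
so that $b=192h$. We first summarize the strategy by a function $\psi$ of one variable. We then show that $\psi$ must grow almost linearly unless $c$ is large.

\subsection{The Information Profile}
Since $z+3\sigma(t-z)\le L$, there are disjoint sets of servers $\mathcal Z,\mathcal D_1,\dots,\mathcal D_{3\sigma}$ with $|\mathcal Z|=z$ and $|\mathcal D_j|=t-z$. Let $Y_j\triangleq K_{\mathcal Z\cup\mathcal D_j}$, so that $H(Y_j)\le tn$. For $\mathcal P\subseteq\ii1{3\sigma}$ with $|\mathcal P|=\sigma$, the set $\mathcal E\triangleq\bigcup_{j\notin\mathcal P}\mathcal D_j$ has at most $w$ elements. We call $T_{\mathcal P}\triangleq(F,M_{\mathcal E})$ the transmission to $\mathcal P$. Since the file is independent of the keys,
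\begin{equation}\label{cost0}
I(T_{\mathcal P};Y_{\ii1{3\sigma}})=I(M_{\mathcal E};Y_{\ii1{3\sigma}}|F)\le c .
\end{equation}
For $i\in\mathcal P$ and $\mathcal N\subseteq\ii1{3\sigma}\setminus\mathcal P$, we have
\begin{equation}\label{act0}
I(T_{\mathcal P};Y_i|Y_{\mathcal N})
\ge H(F|M_{\mathcal E},Y_{\mathcal N})-H(F|M_{\mathcal E},Y_{\mathcal N},Y_i)\ge a_0,
\end{equation}
by \eqref{priv} with $\mathcal U=\mathcal Z\cup\mathcal E$ and by \eqref{rel} with $\mathcal A=\mathcal Z\cup\mathcal D_i$. In particular, $0<a_0\le\min(c,tn)$ and $h\ge1$.

Let $\pi$ be a uniformly random permutation of $\ii1{3\sigma}$, independent of the keys. Set $\tilde Y_j\triangleq Y_{\pi(j)}$ and $\tilde T_{\mathcal P}\triangleq T_{\pi(\mathcal P)}$. For $q\in\ii0\sigma$ and $s\in\ii0{2\sigma}$, define
\[
G(q,s)\triangleq I(\tilde T_{\mathcal P};\tilde Y_{\mathcal Q},\tilde Y_{\mathcal N}|\pi),
\qquad\mathcal Q\subseteq\mathcal P,\quad|\mathcal Q|=q,\quad\mathcal N\cap\mathcal P=\emptyset,\quad|\mathcal N|=s .
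\]
Because $\pi$ is uniform, this quantity depends only on $(q,s)$. It is nondecreasing in both arguments and lies in $[0,c]$ by \eqref{cost0}. Hence, for $e\in\ii0\sigma$,
\begin{equation}\label{shift}
0\le\frac1\sigma\sum_{s=0}^{\sigma-1}\left[G(q,s+e)-G(q,s)\right]\le\frac{e\,c}{\sigma},
\end{equation}
since at most $e$ positive terms remain after cancellation. The profile of the strategy is
\[
\psi(q)\triangleq\frac1\sigma\sum_{s=0}^{\sigma-1}\left[G(q,s)-G(0,s)\right],\qquad q\in\ii1\sigma .
\]
By \eqref{cost0} and \eqref{act0}, $\psi(1)\ge a_0$ and $\psi(q)\le c$ for all $q$.

\subsection{Growth of the Profile}
The main step is Lemma~\ref{lem1}, which is stated in the following setting. Let $k\ge32$ be an integer, let $\mathcal J$ be a set of $5k^3$ indices, and let $X_0$ and $(X_v)_{v\in\mathcal J}$ be random variables with finite alphabets. For each $2k$-subset $\mathcal S$ of $\mathcal J$, fix a channel with input $(X_0,X_{\mathcal J})$ and with output $W_{\mathcal S}$ in a finite alphabet. A \emph{list} $\mathsf F$ is a finite multiset of $2k$-subsets of $\mathcal J$. Its size, counted with multiplicity, is $|\mathsf F|$, and the union of lists is denoted by $+$. The tuple $W_{\mathsf F}$ has one component for each element of $\mathsf F$, obtained by a separate use of the corresponding channel. All channel uses are independent given $(X_0,X_{\mathcal J})$.

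\begin{lem}\label{lem1}
Let $0<a\le C$, and let $h$ be a positive integer with $ka\ge32hC$. Suppose that
\begin{enumerate}[(i)]
\item for every list $\mathsf F$ and every $\mathcal A\subseteq\mathcal J$, the entropy $H(W_{\mathsf F},X_{\mathcal A}|X_0)$ is unchanged when a permutation of $\mathcal J$ is applied to both $\mathsf F$ and $\mathcal A$;
\item $I(W_{\mathcal S};X_{\mathcal J}|X_0)\le C$ for every $\mathcal S$;
\item $I(W_{\mathcal S};X_i|X_0,X_{\mathcal N})\ge a$ for every $\mathcal S$, $i\in\mathcal S$, and $\mathcal N\subseteq\mathcal J\setminus\mathcal S$.
\end{enumerate}
Then $H(X_i)\ge2^{h-2}a$ for every $i\in\mathcal J$.
\end{lem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

We apply Lemma~\ref{lem1} to groups of $g$ variables $\tilde Y_j$.

\begin{lem}\label{lem2}
Let $k\ge b$ and $g\in\ii1\sigma$ be integers such that
\begin{equation}\label{hyp}
\psi(g)\ge\frac{a_0\,g}{\sigma}\qquad\text{and}\qquad\psi(g)\ge\frac{10k^3g\,c}{\sigma}.
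\end{equation}
Then $10k^3g\le\sigma$ and $\psi(2kg)>\frac{2k}{b}\psi(g)$.
\end{lem}
\begin{proof}
The first claim follows from \eqref{hyp} and $\psi(g)\le c$. To prove the second, suppose that $\psi(2kg)\le\frac{2k}b\psi(g)$.

Choose disjoint sets $\mathcal G_v\subseteq\ii{\sigma+1}{2\sigma}$ of size $g$, for $v$ in a set $\mathcal J$ of $5k^3$ indices, and a set $\mathcal G_*\subseteq\ii{2\sigma+1}{3\sigma}$ of size $\sigma-2kg$. Let $\tau$ be uniform over $\ii0{\sigma-1}$ and independent of everything else. Define
\[
X_0\triangleq(\pi,\tau,\tilde Y_{\ii1\tau}),\qquad X_v\triangleq\tilde Y_{\mathcal G_v},\qquad
\mathcal P(\mathcal S)\triangleq\mathcal G_*\cup\bigcup_{v\in\mathcal S}\mathcal G_v .
\]
For a $2k$-subset $\mathcal S$ of $\mathcal J$, we have $|\mathcal P(\mathcal S)|=\sigma$. Let the channel for $\mathcal S$ be the conditional distribution of $\tilde T_{\mathcal P(\mathcal S)}$ given $(X_0,X_{\mathcal J})$. We check the three conditions of Lemma~\ref{lem1}.

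A permutation $\theta$ of $\mathcal J$ lifts to a permutation $\hat\theta$ of $\ii1{3\sigma}$ that maps each $\mathcal G_v$ onto $\mathcal G_{\theta(v)}$ and fixes all other positions. The entropy for $(\theta(\mathsf F),\theta(\mathcal A))$ given $\pi=\pi_0$ equals the entropy for $(\mathsf F,\mathcal A)$ given $\pi=\pi_0\circ\hat\theta$. Averaging over $\pi_0$ proves (i). Next,
\begin{align*}
I(W_{\mathcal S};X_{\mathcal J}|X_0)
&=\frac1\sigma\sum_{s=0}^{\sigma-1}\left[G\left(2kg,s+(5k^3-2k)g\right)-G(0,s)\right]\\
&\stackrel{(a)}{\le}\psi(2kg)+\frac{5k^3g\,c}{\sigma}\\
&\stackrel{(b)}{\le}\left(\frac{2k}{b}+\frac12\right)\psi(g)\\
&\stackrel{(c)}{\le}\frac{3k}{b}\psi(g)\triangleq C,
\end{align*}
where
\begin{enumerate}[(a)]
\item holds by \eqref{shift};
\item holds by our supposition and \eqref{hyp};
\item holds because $k\ge b$.
\end{enumerate}
Similarly, for $i\in\mathcal S$ and $\mathcal N\subseteq\mathcal J\setminus\mathcal S$, \eqref{shift} and \eqref{hyp} give
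\begin{align*}
I(W_{\mathcal S};X_i|X_0,X_{\mathcal N})
&=\frac1\sigma\sum_{s=0}^{\sigma-1}\left[G(g,s+|\mathcal N|g)-G(0,s+|\mathcal N|g)\right]\\
&\ge\psi(g)-\frac{5k^3g\,c}{\sigma}\ge\frac{\psi(g)}2\triangleq a .
\end{align*}
Since $b=192h$, we have $ka=32hC$. Lemma~\ref{lem1} and \eqref{hyp} yield
\[
g\,t\,n\ge H(X_i)\ge2^{h-3}\psi(g)\ge2^{h-3}\frac{a_0\,g}{\sigma}.
\]
Hence $2^h\le8\sigma tn/a_0$, which contradicts the definition of $h$.
\end{proof}

\subsection{End of the Proof}
Fix an integer $k\ge b$. Let $E\triangleq\lfloor\log\sigma/\log(2k)\rfloor$ and $g_e\triangleq(2k)^e$. We claim that
\begin{equation}\label{claim}
c>\frac{a_0\,\sigma}{10k^3b^{E}} .
\end{equation}
Suppose not. We show by induction on $e\in\ii0E$ that $\psi(g_e)\ge a_0g_e/b^e$ and that Lemma~\ref{lem2} applies with $g=g_e$. The inequality holds for $e=0$. If it holds for some $e\le E$, then the first condition in \eqref{hyp} is met because $b^e\le g_e\le\sigma$, and the second is met because
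\[
\frac{10k^3g_e\,c}{\sigma}\le\frac{a_0g_e}{b^E}\le\psi(g_e).
\]
Lemma~\ref{lem2} then gives $\psi(g_{e+1})\ge a_0g_{e+1}/b^{e+1}$, which completes the induction. For $e=E$, the lemma also gives $g_{E+1}\le10k^3g_E\le\sigma$. This contradicts the definition of $E$ and proves \eqref{claim}.

If $\sigma\ge b^3$, let $\lambda\triangleq\sqrt{\log\sigma\log b/3}\ge\log b$ and $k\triangleq\lceil2^\lambda\rceil\ge b$. Since $2^\lambda\ge192$, we have $10k^3\le11\cdot2^{3\lambda}$. Since $E\le\log\sigma/\lambda$, we have $b^E\le2^{3\lambda}$. Thus \eqref{claim} gives $c\ge a_0\sigma\,2^{-6\lambda}/11$, which is the bound of the theorem because $6\lambda=\sqrt{12\log\sigma\log b}$.

If $\sigma<b^3$, then $\sqrt{12\log\sigma\log b}\ge2\log\sigma$, and the theorem follows from $c\ge a_0$.

\section{Proof of Lemma~\ref{lem1}}\label{appB}
Fix $i\in\mathcal J$. Set $m_0\triangleq4k^2+2k$ and $m_1\triangleq k(m_0+1)$. Choose $\mathcal V\subseteq\mathcal J$ with $i\in\mathcal V$ and $|\mathcal V|=m_0+m_1+1$, and let $\mathcal B\triangleq\mathcal J\setminus\mathcal V=\{v_1,\dots,v_{|\mathcal B|}\}$. Since $|\mathcal V|+2(m_0+k)=4k^3+14k^2+9k+1\le5k^3$, we have
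\begin{equation}\label{sizeB}
|\mathcal B|\ge2(m_0+k).
\end{equation}
From now on, all lists consist of subsets of $\mathcal V$.

\subsection{Two Information Measures}
Let $\nu$ be uniform over $\ii0{|\mathcal B|-1}$ and independent of everything else, and let $Z\triangleq(X_0,\nu,X_{v_1},\dots,X_{v_\nu})$. Define
\[
A(\mathsf F)\triangleq I(W_{\mathsf F};X_i|Z),\qquad
\phi(\mathcal S|\mathsf F)\triangleq I(W_{\mathcal S};X_{\mathcal J}|W_{\mathsf F},Z),
\]
where $W_{\mathcal S}$ comes from a fresh use of its channel. The quantity $A(\mathsf F)$ is at most $H(X_i)$ and does not decrease when sets are added to $\mathsf F$. By (iii), $A(\mathsf F)\ge a$ as soon as a set of $\mathsf F$ contains $i$. The channel uses are independent given $(X_{\mathcal J},Z)$, so that
\begin{equation}\label{drop}
\phi(\mathcal S|\mathsf F)-\phi(\mathcal S|\mathsf F+\mathsf G)=I(W_{\mathcal S};W_{\mathsf G}|W_{\mathsf F},Z)\ge0 .
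\end{equation}
By \eqref{drop}, the chain rule, and (ii), we have $0\le\phi(\mathcal S|\mathsf F)\le I(W_{\mathcal S};X_{\mathcal J}|Z)\le C$.

The next lemma shows that the sets that do not contain $i$ say little about $X_i$.

\begin{lem}\label{lem3}
Let $\mathsf F=\mathsf F^-+\mathsf F^+$, where no set of $\mathsf F^-$ contains $i$. Then
\[
A(\mathsf F)\le\frac{C}{|\mathcal B|}\,|\mathsf F^-|+C\,|\mathsf F^+| .
\]
\end{lem}
\begin{proof}
We have
\begin{align*}
A(\mathsf F^-)
&=\frac1{|\mathcal B|}\sum_{s=0}^{|\mathcal B|-1}I(W_{\mathsf F^-};X_i|X_0,X_{v_1},\dots,X_{v_s})\\
&\stackrel{(a)}{=}\frac1{|\mathcal B|}\sum_{s=0}^{|\mathcal B|-1}I(W_{\mathsf F^-};X_{v_{s+1}}|X_0,X_{v_1},\dots,X_{v_s})\\
&\stackrel{(b)}{\le}\frac1{|\mathcal B|}I(W_{\mathsf F^-};X_{\mathcal J}|X_0)\\
&\stackrel{(c)}{\le}\frac{C}{|\mathcal B|}\,|\mathsf F^-|,
\end{align*}
where
\begin{enumerate}[(a)]
\item holds by (i), since exchanging $i$ and $v_{s+1}$ leaves $\mathsf F^-$ unchanged;
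\item holds by the chain rule;
\item holds by (ii) and the conditional independence of the channel uses.
\end{enumerate}
Adding a set $\mathcal S$ to a list $\mathsf G$ increases $A$ by $I(W_{\mathcal S};X_i|W_{\mathsf G},Z)\le\phi(\mathcal S|\mathsf G)\le C$, which accounts for $\mathsf F^+$.
\end{proof}

\subsection{Random Lists}
A \emph{Poisson list} with intensity $\mu$ contains each $2k$-subset $\mathcal S$ of $\mathcal V$ an independent Poisson number of times, with mean $\mu(\mathcal S)$. We view $A$ and $\phi$ as deterministic functions of lists, and $\E$ denotes expectation over random lists. The sum of independent Poisson lists is a Poisson list whose intensity is the sum of their intensities. Hence, increasing the intensity does not decrease $\E A$ and does not increase $\E\phi$. A Poisson variable $N$ satisfies $\E[Nf(N-1)]=\E[N]\,\E[f(N)]$. Applying this to each multiplicity gives the Mecke identity
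\begin{equation}\label{mecke}
\E\sum_{\mathcal S\in\mathsf F}f(\mathcal S,\mathsf F-\mathcal S)=\sum_{\mathcal S}\mu(\mathcal S)\,\E f(\mathcal S,\mathsf F)
\end{equation}
for bounded $f$, where $\mathsf F-\mathcal S$ is $\mathsf F$ with one occurrence of $\mathcal S$ removed.

Define $\omega(j)\triangleq0$ for $j\in\ii0k$, and
\[
\omega(j+1)\triangleq\left[\binom{m_0}{j}\binom{m_1}{2k-1-j}\right]^{-1},\qquad j\in\ii k{2k-1}.
\]
For $x>0$ and $\mathcal H\subseteq\mathcal V$, let $\mathsf P(x,\mathcal H)$ be a Poisson list with intensity $\mathcal S\mapsto x\,\omega(|\mathcal S\cap\mathcal H|)$. The elements of $\mathcal H$ are the frequent recipients. The weights are chosen so that, among the sets containing $i$, the number of frequent recipients is spread almost evenly over $k$ values.

For $j\in\ii{k+1}{2k-1}$, we have
\[
\frac{\omega(j)}{\omega(j+1)}=\frac{m_0-j+1}{j}\cdot\frac{2k-j}{m_1-2k+j+1}\le\frac{m_0}{m_1-k}=\frac1k .
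\]
Therefore,
\begin{equation}\label{ratio}
\omega(j)\le\omega(j+1)/k\qquad\text{for all }j\in\ii0{2k-1}.
\end{equation}

For each $m\in\mathcal M\triangleq\ii{m_0}{m_0+k-1}$, fix a set $\mathcal H_m\subseteq\mathcal V\setminus\{i\}$ of size $m$. For $j\in\ii k{2k-1}$, let $d_j(m)$ be $\omega(j+1)$ times the number of sets $\mathcal S\ni i$ with $|\mathcal S\cap\mathcal H_m|=j$, that is,
\begin{align*}
d_j(m)&\triangleq\omega(j+1)\binom mj\binom{m_0+m_1-m}{2k-1-j}\\
&=\prod_{s=0}^{j-1}\frac{m-s}{m_0-s}\ \prod_{s=0}^{2k-2-j}\frac{m_1-(m-m_0)-s}{m_1-s}.
\end{align*}
The first product has at most $2k$ factors, each between $1$ and $1+\frac1{4k}$. The second has at most $k$ factors, each between $1-\frac1{m_0}$ and $1$. Hence,
\begin{equation}\label{dj}
1/2\le d_j(m)\le2 .
\end{equation}

In $\mathsf P(x,\mathcal H_m)$, the expected number of sets that contain $i$ is at most $\frac xk\sum_jd_j(m)\le2x$, by \eqref{ratio} and \eqref{dj}. The expected number of sets that do not contain $i$ is
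\[
x\sum_{j=k}^{2k-1}\omega(j+1)\binom m{j+1}\binom{m_0+m_1-m}{2k-1-j}
=x\sum_{j=k}^{2k-1}d_j(m)\frac{m-j}{j+1}\le2xm\le x|\mathcal B|,
\]
by \eqref{dj} and \eqref{sizeB}. Lemma~\ref{lem3} now gives
\begin{equation}\label{light}
\E A(\mathsf P(x,\mathcal H_m))\le3xC .
\end{equation}

\subsection{The Doubling Inequality}
We track the information about $X_i$ when $i$ is frequent, namely
\[
\bar A(x)\triangleq\frac1k\sum_{m\in\mathcal M}\E A(\mathsf P(x,\mathcal H_m\cup\{i\})).
\]

\begin{lem}\label{lem4}
For every $x>0$, $\bar A(2x)\ge2\bar A(x)-10xC$.
\end{lem}
\begin{proof}
Fix $m\in\mathcal M$, and let $\mathsf Y$, $\mathsf F_0$, and $\mathsf F_1$ be independent Poisson lists. The list $\mathsf Y$ is distributed as $\mathsf P(2x,\mathcal H_m)$. The lists $\mathsf F_0$ and $\mathsf F_1$ have intensity
\[
\mu(\mathcal S)\triangleq
\begin{cases}
x\left[\omega(j+1)-\omega(j)\right]&\text{if }i\in\mathcal S\text{ and }|\mathcal S\cap\mathcal H_m|=j,\\
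0&\text{if }i\notin\mathcal S,
\end{cases}
\]
which is nonnegative by \eqref{ratio}. Then $\mathsf Y+\mathsf F_0+\mathsf F_1$ is distributed as $\mathsf P(2x,\mathcal H_m\cup\{i\})$. Moreover, the intensity of $\mathsf Y+\mathsf F_0$, and that of $\mathsf Y+\mathsf F_1$, is at least the intensity of $\mathsf P(x,\mathcal H_m\cup\{i\})$ on every set.

For fixed values of the three lists, define $O\triangleq I(W_{\mathsf F_0};W_{\mathsf F_1}|W_{\mathsf Y},Z)$. By the chain rule,
\begin{align*}
A(\mathsf Y+\mathsf F_0+\mathsf F_1)
&=A(\mathsf Y+\mathsf F_0)+I(W_{\mathsf F_1};X_i|W_{\mathsf F_0},W_{\mathsf Y},Z)\\
&\ge A(\mathsf Y+\mathsf F_0)+I(W_{\mathsf F_1};X_i|W_{\mathsf Y},Z)-O\\
&=A(\mathsf Y+\mathsf F_0)+A(\mathsf Y+\mathsf F_1)-A(\mathsf Y)-O .
\end{align*}
Taking expectations and using \eqref{light} with $2x$ in place of $x$, we obtain
\begin{equation}\label{step}
\E A(\mathsf P(2x,\mathcal H_m\cup\{i\}))\ge2\,\E A(\mathsf P(x,\mathcal H_m\cup\{i\}))-6xC-\E O .
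\end{equation}

It remains to bound $\E O$. By (i), the expectation $\E\phi(\mathcal S|\mathsf P(2x,\mathcal H))$ depends only on $|\mathcal S\cap\mathcal H|$ and $|\mathcal H|$. Denote it by $\varphi(|\mathcal S\cap\mathcal H|,|\mathcal H|)\in[0,C]$. We have
\begin{align*}
\E O
&\stackrel{(a)}{\le}\E\sum_{\mathcal S\in\mathsf F_0}I(W_{\mathcal S};W_{\mathsf F_0-\mathcal S},W_{\mathsf F_1}|W_{\mathsf Y},Z)\\
&\stackrel{(b)}{=}\E\sum_{\mathcal S\in\mathsf F_0}\left[\phi(\mathcal S|\mathsf Y)-\phi(\mathcal S|\mathsf Y+(\mathsf F_0-\mathcal S)+\mathsf F_1)\right]\\
&\stackrel{(c)}{=}\sum_{\mathcal S}\mu(\mathcal S)\left[\E\phi(\mathcal S|\mathsf Y)-\E\phi(\mathcal S|\mathsf Y+\mathsf F_0+\mathsf F_1)\right]\\
&\stackrel{(d)}{\le}2x\sum_{j=k}^{2k-1}\left[\varphi(j,m)-\varphi(j+1,m+1)\right],
\end{align*}
where
\begin{enumerate}[(a)]
\item holds by the chain rule over the components of $W_{\mathsf F_0}$, after moving the earlier components from the conditioning to the second argument and adding the later ones to it;
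\item holds by \eqref{drop};
\item holds by \eqref{mecke};
\item holds because, for $\mathcal S\ni i$ with $|\mathcal S\cap\mathcal H_m|=j$, the bracket in (c) equals $\varphi(j,m)-\varphi(j+1,m+1)$ and is nonnegative, and because the total intensity of these sets is zero for $j<k$ and at most $x\,d_j(m)\le2x$ for $j\ge k$.
\end{enumerate}
We now average over $m\in\mathcal M$. The pairs $(j,m)$ fill a $k\times k$ square, which is the union of $2k-1$ diagonals on which $m-j$ is constant. On each diagonal, the differences $\varphi(j,m)-\varphi(j+1,m+1)$ telescope to at most $C$. Hence, the average of $\E O$ over $m$ is at most $2x(2k-1)C/k\le4xC$. Averaging \eqref{step} over $m$ proves the lemma.
\end{proof}

\subsection{End of the Proof}
Let $x_0\triangleq2/k$. In $\mathsf P(x_0,\mathcal H_m\cup\{i\})$, the number of sets that contain $i$ is a Poisson variable with mean $x_0\sum_jd_j(m)\ge1$, by \eqref{dj}. It is positive with probability at least $1-\exp(-1)>5/8$, so that $\bar A(x_0)\ge5a/8$. By Lemma~\ref{lem4}, the ratio $\bar A(x)/x$ decreases by at most $5C$ when $x$ is doubled. After $h$ doublings,
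\[
\frac{\bar A(2^hx_0)}{2^hx_0}\ge\frac{5ka}{16}-5hC\ge\frac{5ka}{32},
\]
where we used $ka\ge32hC$. Therefore,
\[
H(X_i)\ge\bar A(2^hx_0)\ge\frac5{16}\,2^ha\ge2^{h-2}a .
\]

\end{document}
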